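# Convexity of reachable sets over long time horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a set of initial states of an ordinary differential equation can be if its reachable sets are to remain small and convex up to time $n$, and how many such sets are needed to cover a given region. For periodic and autonomous equations, we determine both quantities on the exponential scale, under a nondegeneracy condition that is generic among periodic equations. Ellipsoids are optimal among all shapes, and balls in general are not. The optimal volume decays at a rate that is an explicit piecewise linear function of the Lyapunov exponents. The number of sets grows at a rate of at least three times the topological entropy, and the factor three is best possible. For smooth planar, Hamiltonian and hyperbolic systems we obtain the exact rate from a variational principle, which we evaluate for a driven pendulum.

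## 1 Introduction

A convex reachable set of the ordinary differential equation (ODE)

$$\dot x=f(t,x),\qquad x\in\mathbb R^d, \tag{1}$$

is easily enclosed in a polyhedron, since its supporting half-spaces are obtained from the adjoint of the variational equation. This observation is used to compute finite abstractions of control systems [2]. The region of interest is covered by small *cells* whose reachable sets are convex, and each cell is propagated separately. The effort then depends on the number of cells. We are thus led to ask how fast that number must grow with the time horizon if the shapes of the cells may be chosen freely.

That small balls have convex images was shown by Zampieri and Gorni [3] and by Polyak [4]. Reißig [1] characterized the ellipsoids whose reachable set at a given time is convex. He also proved that a ball of radius of order $e^{-M_1t}$ has this property at time $t$. Here $M_1=2\lambda_+-\lambda_->0$, and $\lambda_\pm$ bound the spectrum of the symmetric part of $D_2f$. That bound is sharp for balls in the worst case, and it leads to about $e^{dM_1t}$ cells. Later work treats strong and uniform convexity [5, 6, 7], convex hulls of reachable sets [8], and enclosures by ellipsoids adapted to the variational equation [9]. These results concern initial sets given in advance. To our knowledge, no lower bound is known on what convexity costs when the cells have arbitrary shape.

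If the reachable sets need only remain small, the growth rate of the number of cells is the topological entropy $h_{\rm top}$. If they are to shrink at a prescribed exponential rate, one obtains the $\alpha$-entropy of Thieullen [10] and the estimation entropy of Liberzon and Mitra [11]. Kawan [12] bounded the latter from below in terms of Lyapunov exponents.

In this paper no rate is prescribed. We show that convexity by itself forces one rate on the diameter at the initial time and another at the final time. For $\lambda=(\lambda_1\ge\dots\ge\lambda_d)$ these rates are

$$\alpha=\max\Big\{0,\frac{\lambda_1}2,\frac{2\lambda_1-\lambda_d}3\Big\},\qquad \beta=\max\Big\{0,-\frac{\lambda_d}2,\frac{\lambda_1-2\lambda_d}3\Big\}.$$

With $s^+=\max\{s,0\}$, put

$$\Phi(\lambda)=\sum_{i=1}^d\max\{\alpha,\beta+\lambda_i\},\qquad \Psi(\lambda)=\Phi(\lambda)-\sum_{i=1}^d\lambda_i^+ .$$

Under a nondegeneracy condition, we prove that the largest cell about a point with Lyapunov exponents $\lambda$ has volume about $e^{-n\Phi(\lambda)}$. We further prove that the number of cells grows at a rate of at least

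$$H=\sup_{\mu\text{ ergodic}}\big(h(\mu)+\Psi(\lambda(\mu))\big),\qquad\text{and that}\qquad H\ge 3h_{\rm top}. \tag{2}$$

The rate equals $H$ for $C^\infty$ systems that are planar, Hamiltonian or hyperbolic.

Section 2 fixes terminology and lists the results we quote. In section 3 we reduce both problems to the variational equation. Section 4 contains the growth rates and examples concerning their sharpness, and section 5 treats the pendulum.

Three devices are borrowed from smooth ergodic theory. Passing to a high iterate to suppress a universal constant is taken from Yomdin [14]. The volume estimate in the proof of Theorem 5 is of the kind used in [10, 13]. Integration over Yomdin's charts follows Kozlovski [15].

## 2 Preliminaries

Throughout, $d\ge2$, the norm is Euclidean, and $B$ is the closed unit ball. For an invertible matrix $A$ we set $\Theta(A)=\|A\|^2\|A^{-1}\|$. This function is submultiplicative and positively homogeneous of degree one. We write $\alpha(A)$, $\beta(A)$, $\Phi(A)$ for the values of $\alpha,\beta,\Phi$ at the logarithms of the singular values of $A$.

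We assume that $f$ has period $1$ in $t$, which includes the autonomous case. We also assume that $f$, $D_2f$ and $D_2^2f$ are continuous and that solutions exist for all times. The map $\varphi_t$ takes the state at time $0$ to the state at time $t$, and

$$F=\varphi_1,\qquad A_k(x)=(F^k)'(x),\qquad A_{kj}=A_kA_j^{-1}.$$

We fix a nonempty compact set $K$ with $F(K)\subseteq K$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the points considered. Since cells are small, Theorems 1–6 hold equally if some coordinates are angles.

Let $B_n(x,\delta)$ be the set of $y$ with $\|F^ky-F^kx\|\le\delta$ for $0\le k\le n$. A set is *$(n,\delta)$-separated* if $y\notin B_n(x,\delta)$ for any two of its points. Put

$$T(n,\delta)=\bigcup_{x\in K}B_n(x,\delta).$$

An *$(n,\delta)$-cell* is a compact set $\Omega$ such that $\varphi_t(\Omega)$ is convex for all $t\in[0,n]$ and $\operatorname{diam}F^k(\Omega)\le4\delta$ for $0\le k\le n$. Let $N(n,\delta)$ be the least number of such cells that cover $T(n,\delta)$, and let

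$$h_c^-=\liminf_{\delta\to0}\liminf_{n\to\infty}\frac{\log N(n,\delta)}n,\qquad h_c^+=\limsup_{\delta\to0}\limsup_{n\to\infty}\frac{\log N(n,\delta)}n .$$

We write $h_c$ if these agree. Without the requirement of convexity, both would equal the topological entropy $h_{\rm top}$ of $F|_K$. We cover $T(n,\delta)$ so as to include sets $K$ without interior, such as horseshoes.

We use two results from [1, Theorems 3 and 4]. The first is the identity

$$\varphi_t'(x)^{-1}\varphi_t''(x)h^2=\int_0^t\varphi_\tau'(x)^{-1}D_2^2f(\tau,\varphi_\tau(x))(\varphi_\tau'(x)h)^2\,d\tau . \tag{3}$$

**Proposition 1** ([1]). *Suppose the solutions of $\dot z=g(t,z)$ starting in $B$ remain, for $t\in[0,n]$, in an open set on which $\|D_2g\|\le M_1/3$ and $\|D_2^2g\|\le M_2$. If $M_2(e^{M_1n}-1)/M_1\le1$, then the reachable set from $B$ is convex at every time $t\in[0,n]$.*

Measures are $F$-invariant Borel probability measures on $K$, and $h(\mu)$ denotes entropy. We call $x\in K$ *regular with exponents $\lambda$* if, with $\Lambda=\operatorname{diag}(\lambda)$, there is an invertible matrix $Q_0$ such that

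$$Q_k:=A_k(x)Q_0e^{-k\Lambda}\quad\text{satisfies}\quad\log\|Q_k^{\pm1}\|=o(k). \tag{4}$$

By Oseledets' theorem, almost every point is regular, with $Q_0$ measurable. Indeed, if the columns of $Q_0$ are taken from the Oseledets spaces, then both the lengths of the columns of $Q_k$ and $|\det Q_k|$ are $e^{o(k)}$. For ergodic $\mu$ the exponents are almost everywhere equal to a constant $\lambda(\mu)$.

We need the following known facts; see [16, 17] for background.

* **(E1)** (Ruelle's inequality for $F^{\pm1}$.) If $\mu$ is ergodic, then $h(\mu)\le\sum\lambda_i^+$ and $h(\mu)\le\sum(-\lambda_i)^+$.
* **(E2)** ([18].) Let $\mu$ be ergodic and $\eta>0$. There is $\varepsilon>0$ such that, for large $n$, every set of measure at least $1/2$ contains an $(n,\varepsilon)$-separated set of at least $e^{n(h(\mu)-\eta)}$ points.
* **(E3)** ([16, Supplement].) An ergodic measure whose exponents are all negative (positive) is carried by an attracting (repelling) periodic orbit. We call such an orbit a *sink* (*source*).
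* **(E4)** (Variational principle.) $h_{\rm top}$ is the supremum of $h(\mu)$ over ergodic $\mu$. For continuous $\psi$, sums of $\exp\sum_{k<n}\psi(F^kx)$ over $(n,\delta)$-separated subsets of $K$ grow at a rate of at most $\sup_\mu(h(\mu)+\int\psi\,d\mu)$.
* **(E5)** ([14, 19, 20].) Let $F$ be $C^\infty$ and $\eta>0$. There are $\varepsilon,C>0$ such that every $B_n(x,\varepsilon)$, $x\in K$, is covered by the images of at most $Ce^{\eta n}$ maps $\theta\colon[0,1]^d\to\mathbb R^d$ of class $C^1$ with $\|(F^k\circ\theta)'\|\le1$ for $0\le k\le n$.
* **(E6)** ([21].) If $F$ is $C^\infty$, then $h(\mu)$ is upper semicontinuous in $\mu$.

## 3 Convexity and thickness of reachable sets

In this section we describe all cells, up to a scaling that is negligible on the exponential scale, in terms of the variational equation.

Let $S=-S$ be compact and convex, with circumradius $R(S)$ and inradius $r(S)$. If $S=\Omega-\Omega$ with $\Omega$ convex, these are the diameter and the minimal width of $\Omega$. We call $S$ *thick* if

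$$R(S)^2\le r(S),$$

and *$n$-admissible at $x$* if $A_k(x)S$ is thick for $0\le k\le n$.

A thick set lies in $B$ and stays thick when scaled down. An ellipsoid $LB$ is thick iff $\Theta(L)\le1$. The closed convex hull of a union of thick sets is thick, because its circumradius is the supremum of the circumradii and its inradius is at least the supremum of the inradii. Hence there is a *largest* $n$-admissible set at $x$, which we denote by $S_n(x)$. It contains a small ball. Its volume is continuous in $x$, since a small change of $A_k$ changes $R(A_kS)$ and $r(A_kS)$ by factors close to $1$, uniformly in $S$.

Our first result says that admissibility is essentially sufficient.

**Theorem 1.** *There is $c_0>0$ with the following property. Let $n\ge1$, $x\in T(n,1)$, and let the ellipsoid $E$ be $n$-admissible at $x$. Then $\Omega=x+(c_0/n)E$ lies in $B_n(x,1/n)$, and $\varphi_t(\Omega)$ is convex for $t\in[0,n]$. Moreover, $E/2$ is $n$-admissible at every point of $\Omega$.*

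*Proof.* Write $E=LB$ and put $L_t=(c_0/n)\varphi_t'(x)L$, with $c_0\le1/2$. By admissibility and periodicity, $\|L_t\|$ and $\Theta(L_t)$ are at most $Cc_0/n$ for $t\in[0,n]$.

Substituting $\varphi_t(x)+L_tz$ for the state turns (1) into an ODE $\dot z=g(t,z)$. As $L_t$ solves the variational equation, $g(t,0)=0$ and $D_2g(t,0)=0$. For $\|z\|<2$ we have $\|D_2^2g\|\le C\Theta(L_t)$. So for small $c_0$,

$$\|D_2^2g\|\le\frac1{20n},\qquad\|D_2g\|\le\frac1{10n}\qquad(\|z\|<2).$$

Solutions starting in $B$ therefore satisfy $\|z(t)\|\le e^{1/10}<2$ on $[0,n]$. This gives $\Omega\subseteq B_n(x,1/n)$, and Proposition 1 gives convexity.

For $y\in\Omega$ we have $A_k(y)L=A_k(x)LZ_k$, where $Z_k=\partial z(k)/\partial z(0)$. Since $\|Z_k^{\pm1}\|\le e^{1/10}$, we get $\Theta(A_k(y)L)\le e^{3/10}<2$. ∎

A converse requires a hypothesis, because linear equations preserve the convexity of every set. We call $x$ *flat* if there are orthonormal vectors $h,\nu$ with

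$$\langle\nu,\varphi_t'(x)^{-1}\varphi_t''(x)h^2\rangle=0\qquad\text{for all }t\ge0 .$$

Equivalently, the integrand in (3) is perpendicular to $\nu$ for all $\tau\ge0$. Thus, at a flat point, the quantity that decides convexity in the criterion of [1] vanishes identically for some choice of tangent and normal.

**Lemma 1.** *If $K$ contains no flat point, there is an integer $m$ with the following property. Let $\Omega$ be compact, with diameter and distance from $K$ at most $1/m$, and let $\varphi_t(\Omega)$ be convex for $t\in[0,m]$. Then $(\Omega-\Omega)/m$ is thick.*

*Proof.* Otherwise there is, for every $m$, such a set $\Omega_m$ whose diameter $\ell_m$ and minimal width $w_m$ satisfy $w_m<\ell_m^2/m$. Let the points $x_m\pm\ell_mh_m/2$ realize the diameter, and let the unit vector $\nu_m$ realize the width. Then $|\langle\nu_m,h_m\rangle|\le w_m/\ell_m\to0$. Along a subsequence, $(x_m,h_m,\nu_m)\to(x,h,\nu)$ with $x\in K$ and $h,\nu$ orthonormal.

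Fix $t\ge0$. For $m\ge t$, the midpoint of the two points $\varphi_t(x_m\pm\ell_mh_m/2)$ equals $\varphi_t(z_m)$ for some $z_m\in\Omega_m$. Taylor's formula gives

$$z_m-x_m=\tfrac18\ell_m^2\,\varphi_t'(x)^{-1}\varphi_t''(x)h^2+o(\ell_m^2).$$

Since $|\langle\nu_m,z_m-x_m\rangle|\le w_m=o(\ell_m^2)$, the point $x$ is flat, a contradiction. ∎

The width of a cell may be as small as the error of linearization, so each step may distort the cell by a constant factor. The point of the next proof is that a long block of steps distorts it by at most the factor $12$.

**Theorem 2.** *Assume $K$ contains no flat point, and let $\eta>0$. For all sufficiently small $\delta$ and large $n$, the following holds. If $\Omega$ is an $(n,\delta)$-cell and $x\in\Omega\cap T(n,\delta)$, then $e^{-\eta n}(\Omega-\Omega)$ is $n$-admissible at $x$. In particular, $\Omega\subseteq x+e^{\eta n}S_n(x)$.*

*Proof.* Put $\Omega_k=F^k(\Omega)$ and $\Delta_k=\Omega_k-\Omega_k$. For small $\delta$, Lemma 1 gives

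$$R(\Delta_k)^2\le m\,r(\Delta_k)\qquad(0\le k\le n-m). \tag{5}$$

Fix an integer $p$ with $3\log 12<p\eta$. Let $k,l\in[0,n-m]$ be integers with $|k-l|=p$, and put $G=F^{l-k}$ and $y=F^kx$. For $v\in\Omega_k-y$, Taylor's formula gives

$$G'(y)v=4\big(G(y+v/2)-G(y)\big)-\big(G(y+v)-G(y)\big)+e,$$

where the quadratic terms have cancelled. Thus $\|e\|\le\epsilon(\delta)\|v\|^2$, where $\epsilon(\delta)\to0$ as $\delta\to0$, uniformly in $y$.

Both brackets belong to $\Delta_l$, because $\Omega_k$ is convex. Further, $\|v\|\le C_pR(\Delta_l)$ as $G^{-1}$ is Lipschitz near $K$. By (5), $\|e\|\le\epsilon(\delta)C_p^2m\,r(\Delta_l)$, so $e\in\Delta_l$ if $\delta$ is small. Hence $G'(y)v\in6\Delta_l$, and

$$G'(y)\Delta_k\subseteq12\Delta_l .$$

Applying this in both directions of time, we obtain for $k=jp\le n-m$

$$12^{-j}\Delta_k\subseteq A_k(x)\Delta_0\subseteq12^j\Delta_k .$$

With (5) this yields $R(A_k\Delta_0)^2\le m12^{3j}\,r(A_k\Delta_0)$. Every $k\le n$ is within $p+m$ of such a time. So for all $k\le n$ and large $n$,

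$$R(A_k\Delta_0)^2\le C\,12^{3n/p}\,r(A_k\Delta_0)\le e^{\eta n}r(A_k\Delta_0).\qquad∎$$

The number of cells is now described by the integral

$$I(n,\delta)=\int_{T(n,\delta)}\frac{dx}{\operatorname{vol}S_n(x)} .$$

**Theorem 3.** *(i) If $\delta\le1/2$ and $n\ge1/\delta$, then $T(n,\delta)$ is covered by at most $Cn^dI(n,2\delta)$ ellipsoids that are $(n,\delta)$-cells.*

*(ii) If $K$ contains no flat point and $\eta>0$, then $N(n,\delta)\ge e^{-\eta n}I(n,\delta)$ for small $\delta$ and large $n$.*

*Proof.* By Theorem 2 with $\eta/d$ in place of $\eta$, each cell contributes at most $e^{\eta n}$ to $I(n,\delta)$. This proves (ii).

For (i), let $J(x)$ be John's ellipsoid of $S_n(x)$, so that $J(x)\subseteq S_n(x)\subseteq\sqrt d\,J(x)$. Then $J(x)/\sqrt d$ is $n$-admissible. Put $E(x)=c_0J(x)/(n\sqrt d)$ and $a=2d$. By Theorem 1, $x+E(x)$ is a cell contained in $T(n,2\delta)$ whenever $x\in T(n,\delta)$. The same theorem shows, for $x,y\in T(n,1)$, that

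$$y\in x+E(x)\ \Longrightarrow\ E(x)\subseteq aE(y).$$

Let $\kappa=1/(1+a^2)$. If $y\in x+\kappa E(x)$, it follows that $x\in y+E(y)$, and hence also $E(y)\subseteq aE(x)$. Consequently, for $x\in T(n,\delta)$, the set $x+\kappa E(x)$ contributes at least $cn^{-d}$ to $I(n,2\delta)$.

Choose a maximal disjoint family of such sets, with centers $x_i$. It has at most $Cn^dI(n,2\delta)$ members. For any $x\in T(n,\delta)$, the set $x+\kappa E(x)$ meets some $x_i+\kappa E(x_i)$ at a point $y$. Then $E(x)\subseteq aE(y)\subseteq a^2E(x_i)$, so $x\in x_i+\kappa(1+a^2)E(x_i)=x_i+E(x_i)$. ∎

We finally show that flat points are exceptional.

**Proposition 2.** *Let $W\subseteq\mathbb R^d$ be compact. The periodic right hand sides for which $W$ contains no flat point form an open and dense set, with respect to uniform convergence of $f$, $D_2f$ and $D_2^2f$ on compact sets. The approximating equations can be chosen to have the same map $F$, and to be $C^\infty$ if $f$ is.*

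*Proof.* Openness follows from continuous dependence and the compactness of the set of triples $(x,h,\nu)$.

For density, let $q$ be a smooth curve in the space of homogeneous quadratic maps $\mathbb R^d\to\mathbb R^d$. We require that $q$ be supported in $(0,1)$ and that $\dot q$ take on all elements of a basis. Let $\chi$ be a smooth cutoff function equal to $1$ near $W$. For $\varepsilon>0$ and small $\tau>0$ put

$$G_t=\operatorname{id}+\varepsilon\tau\chi\,q(t/\tau)\qquad(0\le t\le1),$$

and extend periodically. The maps $G_t\circ\varphi_t$ belong to an equation with the same $F$. As $\tau\to0$, its right hand side is $f+\varepsilon\chi\dot q(t/\tau)+o(1)$ in the stated topology.

For $x\in W$ and $s\in[0,1]$, the inner product of $\nu$ with the new integrand in (3) at time $s\tau$ is

$$\langle\nu,D_2^2f(0,x)h^2\rangle+2\varepsilon\langle\nu,\dot q(s)(h)\rangle+o(1),$$

uniformly. The second term vanishes at $s=0$. For some $s$ its modulus is at least $c\varepsilon$, with $c$ independent of $h$ and $\nu$. So no point of $W$ is flat if $\tau$ is small. ∎

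## 4 Size and number of cells

We now evaluate $\operatorname{vol}S_n(x)$ and $I(n,\delta)$ in terms of Lyapunov exponents. The following lemma explains the function $\Phi$.

**Lemma 2.** *The pair $(\alpha,\beta)$ is the componentwise least nonnegative solution of*

$$2\alpha-\beta\ge\lambda_1,\qquad2\beta-\alpha\ge-\lambda_d. \tag{6}$$

*Moreover, $\operatorname{vol}S_n(x)\le2^d\exp(-\Phi(A_n(x)))$ for all $x$.*

*Proof.* A nonnegative solution $(a,b)$ satisfies $2a\ge\lambda_1$ and $3a\ge2\lambda_1-\lambda_d$. So $a\ge\alpha$, and likewise $b\ge\beta$. Conversely,

$$\beta+\lambda_1=\max\big\{\lambda_1,\ \tfrac12(2\lambda_1-\lambda_d),\ \tfrac23(2\lambda_1-\lambda_d)\big\}\le2\alpha,$$

and the other inequality follows by symmetry.

Now let $A=A_n(x)$ have singular values $e^{\lambda_i}$. Put $S=S_n(x)$, $R(S)=e^{-a}$ and $R(AS)=e^{-b}$, so that $a,b\ge0$. Thickness gives $e^{-2a}\|A\|\le e^{-b}$ and $e^{-2b}\|A^{-1}\|\le e^{-a}$. So $(a,b)$ solves (6), and $a\ge\alpha$, $b\ge\beta$. In a basis of right singular vectors of $A$, the set $S$ therefore lies in the box with half-sides $\min\{e^{-\alpha},e^{-\beta-\lambda_i}\}$. ∎

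**Theorem 4.** *Let $x\in K$ be regular with exponents $\lambda$, and put $M=(2\lambda_1-\lambda_d)^+$.*

*(i) For every $\delta>0$ and large $n$, the $(n,\delta)$-cells centered at $x$ include an ellipsoid of volume $e^{-n\Phi(\lambda)+o(n)}$ and a ball of radius $e^{-nM+o(n)}$.*

*(ii) Assume $K$ contains no flat point, and let $\eta>0$. For small $\delta$ and large $n$, every $(n,\delta)$-cell containing $x$ has volume at most $e^{-n(\Phi(\lambda)-\eta)}$. If it is a ball, its radius is at most $e^{-n(M-\eta)}$.*

*Proof.* Let $a_i=\max\{\alpha,\beta+\lambda_i\}$. By (6), $a_i\in[\alpha,2\alpha]$ and $a_i-\lambda_i\in[\beta,2\beta]$. For $0\le k\le n$, all the numbers $na_i-k\lambda_i$ therefore lie in $[b_k,2b_k]$, where $b_k=(n-k)\alpha+k\beta$.

With $q=\max_{k\le n}\|Q_k^{\pm1}\|=e^{o(n)}$, put $L=q^{-3}Q_0\operatorname{diag}(e^{-na_i})$. Then (4) gives $\Theta(A_kL)\le1$ for $0\le k\le n$, so $LB$ is $n$-admissible at $x$.

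A ball of radius $\rho$ is $n$-admissible iff $\rho\max_{k\le n}\Theta(A_k)\le1$, and this maximum is $e^{nM+o(n)}$. Now (i) follows from Theorem 1. Part (ii) follows from Theorem 2 and Lemma 2, since $\Phi(A_n(x))=n\Phi(\lambda)+o(n)$. ∎

For $d=2$ and $\lambda_1\ge0\ge\lambda_2$ we have $\Phi(\lambda)=M$. On the exponential scale, the area of the best disk is then the square of the area of the best ellipse.

We turn to the number of cells. Recall the definition (2) of $H$.

**Theorem 5.** *If $K$ contains no flat point, then $h_c^-\ge H\ge3h_{\rm top}$.*

*Proof.* Let $\mu$ be ergodic with exponents $\lambda$, of which $u$ are positive and $s$ are negative.

1.) By Egorov's theorem there are a set $Y\subseteq\operatorname{supp}\mu$ with $\mu(Y)\ge1/2$ and numbers $q=q(n)\ge n$ with $\log q=o(n)$, such that $\|Q_k^{\pm1}\|\le q$ on $Y$ for $k\le n$. The estimates below are uniform in $x\in Y$.

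Write $F^ky=F^kx+Q_kz_k$. Then

$$z_{k+1}=e^\Lambda z_k+g_k(z_k),\qquad g_k(0)=0,\qquad\|g_k'(z)\|\le Cq^3\|z\|\quad\text{for }\|z\|\le1/q .$$

Let $V(x)$ be the set of $y$ with $\|z_k\|\le q^{-5}$ for all $k\le n$. It is contained in $B_n(x,q^{-4})$.

2.) On $V(x)$, the matrix $J=\partial z_n/\partial z_0$ is a product of $n$ factors $e^\Lambda+O(q^{-2})$. We claim that its exterior powers satisfy

$$\log\|{\textstyle\bigwedge^i}J\|=n(\lambda_1+\dots+\lambda_i)+o(n)\qquad(1\le i\le d). \tag{7}$$

The upper bound is submultiplicativity. If $\lambda_i>\lambda_{i+1}$ or $i=d$, the first entry of the diagonal matrix $\bigwedge^ie^\Lambda$ is strictly its largest. For large $n$, the exterior power of each factor then preserves the cone of vectors whose first coordinate is at least the norm of the rest. On that cone it multiplies the first coordinate by $e^{\lambda_1+\dots+\lambda_i}+o(1)$. This proves (7) for such $i$. For the other $i$, the lower bound follows because the left hand side is concave in $i\in\{0,\dots,d\}$.

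By (7), the singular values of $A_n(y)=Q_nJQ_0^{-1}$ are $e^{n\lambda_i+o(n)}$. Lemma 2 gives

$$\operatorname{vol}S_n(y)\le e^{-n\Phi(\lambda)+o(n)}\qquad(y\in V(x)). \tag{8}$$

3.) Split $z=(z',z'')$, where $z'$ consists of the first $u$ coordinates. Given $p=(p',p'')$ with $\|p\|\le q^{-6}$, consider the equations

$$z_k'=e^{(k-n)\Lambda}p'-\sum_{k\le j<n}e^{(k-1-j)\Lambda}[g_j(z_j)]',\qquad z_k''=e^{k\Lambda}p''+\sum_{j<k}e^{(k-1-j)\Lambda}[g_j(z_j)]''$$

for $0\le k\le n$. Every exponential here has norm at most $1$ on the component it acts on. If all $\|z_j\|\le q^{-5}$, the right hand sides are $O(q^{-6}+nq^{-7})=O(q^{-6})$. For large $n$, Brouwer's theorem thus yields a solution with all $\|z_k\|\le q^{-5}$. It is an orbit with $z_n'=p'$ and $z_0''=p''$.

So the image of $V(x)$ under $y\mapsto(z_n',z_0'')$ contains a ball of radius $q^{-6}$. The Jacobian of this map with respect to $z_0$ is a minor of $J$ of order $u$. By (7),

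$$\operatorname{vol}V(x)\ge\exp\Big(-n\sum\lambda_i^+-o(n)\Big). \tag{9}$$

4.) Let $\eta>0$ and choose a separated subset of $Y$ according to (E2). For any $\delta>0$ and large $n$, the corresponding sets $V(x)$ are disjoint and lie in $T(n,\delta)$. By (8) and (9),

$$I(n,\delta)\ge\exp\big(n(h(\mu)+\Psi(\lambda)-\eta)-o(n)\big).$$

Theorem 3(ii) now gives $h_c^-\ge H$.

5.) The term $\max\{\alpha,\beta+\lambda_i\}-\lambda_i^+$ is at least $\beta$ if $\lambda_i\ge0$, and at least $\alpha$ if $\lambda_i\le0$. In particular $\Psi\ge0$. Suppose $h(\mu)>0$, and put $a=\lambda_1$, $b=-\lambda_d$. By (E1), $h(\mu)\le ua$ and $h(\mu)\le sb$. Hence

$$\Psi(\lambda)\ge u\,\frac{a+2b}3+s\,\frac{2a+b}3\ge\frac{ua+sb}3+\frac43\sqrt{ua\cdot sb}\ge2h(\mu).$$

By (E4), $H\ge3h_{\rm top}$. ∎

If $F(K)\subseteq\operatorname{int}K$, the sets $V(x)$ lie in $K$. The lower bound then also holds for coverings of $K$ itself.

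For three classes of systems the bound $H$ is attained. Recall that a continuous invariant splitting $\mathbb R^d=E^u_x\oplus E^s_x$, $x\in K$, is *dominated* if, for some $p$, $\|A_p(x)w\|\le\frac12\|A_p(x)v\|$ for all unit vectors $v\in E^u_x$ and $w\in E^s_x$.

**Theorem 6.** *Let $f$ be $C^\infty$, and assume one of the following.*

*(a) $\lambda_1+\lambda_d=0$ for every ergodic measure, as is the case if (1) is Hamiltonian.*

*(b) $d=2$.*

*(c) $F(K)=K$, and there is a dominated splitting such that every ergodic measure has nonnegative exponents along $E^u$ and nonpositive exponents along $E^s$. This holds if $K$ is a hyperbolic set of $F$ or of an autonomous flow.*

*Then $h_c^+\le H$, even if only ellipsoids are used as cells. If in addition $K$ contains no flat point, then $h_c=H$.*

Direct evaluation gives $\Psi(\lambda)=d\lambda_1$ in case (a). In case (b) it gives

$$\Psi(\lambda)=\begin{cases}\lambda_1-\lambda_2,&\text{if }\lambda_1\ge0\ge\lambda_2,\\ (2\lambda_1-\lambda_2)^+,&\text{if }\lambda_1<0,\\ (\lambda_1-2\lambda_2)^+,&\text{if }\lambda_2>0.\end{cases} \tag{10}$$

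*Proof.* 1.) *Reduction.* Put

$$P_n(y)=\{v:\|A_k(y)v\|\le1\text{ for }0\le k\le n\},\qquad w_n(y)=\frac{\operatorname{vol}P_n(y)}{\operatorname{vol}S_n(y)}.$$

A map $\theta$ from (E5) satisfies $\theta'(z)B\subseteq P_n(\theta(z))$. The area formula therefore gives

$$\int_{B_n(x,\varepsilon)}\frac{dy}{\operatorname{vol}P_n(y)}\le Ce^{\eta n}. \tag{11}$$

Let $\mathcal G$ be the convex set of continuous functions $\psi\colon K\to\mathbb R$ with the following property. For every $\eta>0$ there are $\varepsilon,C>0$ such that

$$\log w_n(y)\le C+\eta n+\sum_{k<n}\psi(F^kx)\qquad\text{for all }n,\ x\in K,\ y\in B_n(x,\varepsilon). \tag{12}$$

The sets $B_n(x,3\delta)$ cover $T(n,2\delta)$ as $x$ ranges over a maximal $(n,\delta)$-separated subset of $K$. So Theorem 3(i), (11), (12) and (E4) give

$$h_c^+\le\inf_{\psi\in\mathcal G}\,\sup_\mu\Big(h(\mu)+\int\psi\,d\mu\Big).$$

The bracket is affine in each variable. By (E6) it is upper semicontinuous on the compact convex set of measures. The minimax theorem [22] thus allows us to interchange infimum and supremum. By ergodic decomposition, it remains to show that

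$$\inf_{\psi\in\mathcal G}\int\psi\,d\mu\le\int\Psi(\lambda(x))\,d\mu\qquad\text{for every }\mu. \tag{13}$$

We shall use the following remark. Let $g\ge0$ be a continuous function on invertible matrices with $g(AA')\le g(A)+g(A')$. Cut $[j,k]$ into blocks of length $m$ and average over the $m$ possible offsets. This gives, for $y\in T(n,1)$ and $j\le k\le n$,

$$g(A_{kj}(y))\le C_m+\frac1m\sum_{j\le i<k}g(A_m(F^iy)). \tag{14}$$

If $x\in K$ and $y\in B_n(x,\varepsilon)$ with $\varepsilon$ small, replacing $y$ by $x$ on the right costs at most $\eta n$. The functions $g(A_m)/m$ are bounded on $K$, uniformly in $m$.

2.) *Case (a).* Let $g(A)=\log\max\{\|A\|,\|A^{-1}\|\}$ and $1/\rho=\max_{j,k\le n}\|A_{kj}(y)\|$. Then $\rho B\subseteq A_kP_n\subseteq B$ for all $k\le n$. So $\rho P_n$ is $n$-admissible, and $w_n\le\rho^{-d}$. By (14), $d\,g(A_m)/m\in\mathcal G$. These functions converge almost everywhere to $d\lambda_1=\Psi(\lambda)$, which proves (13).

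3.) *Case (b).* We first show that

$$\operatorname{vol}S_n\ge c/\Gamma,\qquad\text{where }\Gamma=\max_{j\le k\le n}|\det A_j|\,\Theta(A_{kj}). \tag{15}$$

In the plane, $\Theta(A)=\|A\|^3/|\det A|$. Consider the vectors $|\det A_k|^{-1/3}A_k^T\xi$ with $k\le n$ and $\|\xi\|=1$. The determinant of two of them, with indices $j\le k$, has modulus at most

$$|\det A_j|^{2/3}|\det A_k|^{-1/3}\|A_{kj}\|\le\Gamma^{1/3}.$$

Choose two of these vectors, $\ell_1$ and $\ell_2$, for which that modulus is maximal. By Cramer's rule, each of the others is a combination of $\ell_1,\ell_2$ with coefficients in $[-1,1]$.

Define $L$ by $L^{-1}v=2(\langle\ell_1,v\rangle,\langle\ell_2,v\rangle)$. Then $\|A_kL\|^3\le|\det A_k|$ for all $k\le n$, and $\sigma:=|\det L|\ge\frac14\Gamma^{-1/3}$. It follows that $\Theta(A_kL)\le1/\sigma$. So $\sigma LB$ is $n$-admissible and has area $\pi\sigma^3$, which proves (15).

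Let $j\le k$ attain the maximum in (15), and let $j\le s\le t\le k$ be integers. From $A_sP_n\subseteq B\cap A_{ts}^{-1}B$ we get $\operatorname{vol}P_n\le4/(|\det A_s|\,\|A_{ts}\|)$. We combine this with (15), the submultiplicativity of $\Theta$, and the identity $\Theta(A)/|\det A|=\Theta(A^{-1})$. The result is

$$\log w_n\le C+g_-(A_{sj})+g_0(A_{ts})+g_+(A_{kt}), \tag{16}$$

where $g_\pm(A)=(\log\Theta(A^{\pm1}))^+$ and $g_0(A)=\log(\|A\|\|A^{-1}\|)$. All three functions satisfy (14).

Let $O_+$ be a union of finitely many sinks in $K$, and $O_-$ a union of finitely many sources. Choose disjoint open neighborhoods $U_\pm$ of $O_\pm$ with $F^{\pm1}(U_\pm)\subseteq U_\pm$, which are relatively compact in the domains of attraction of $O_\pm$ under $F^{\pm1}$. Put $\tilde\psi=g_\pm(A_m)/m$ on $U_\pm$, and $\tilde\psi=g_0(A_m)/m$ elsewhere.

The orbit of $x$ visits $U_-$ only during an initial interval of time, and $U_+$ only during a final one. Choose $s$ and $t$ so that its visits during $[j,k)$ are $[j,s)$ and $[t,k)$, respectively. Then (14) and (16) show that $\tilde\psi$ satisfies (12).

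We can make $\tilde\psi$ continuous by changing it on $U_\pm$ outside a neighborhood of $O_\pm$. Orbits visit the set where it is changed a uniformly bounded number of times. So we obtain $\psi\in\mathcal G$ with $\int\psi\,d\mu=\int\tilde\psi\,d\mu$. Also $\mu(U_\pm\setminus O_\pm)=0$.

Let $m\to\infty$, and then let $O_\pm$ exhaust the countably many sinks and sources. By (E3) and (10), the integrals tend to $\int\Psi\,d\mu$. This proves (13).

4.) *Case (c).* Fix $m$ and an offset $t_0<m$. Let $t_i=t_0+im$, as long as $t_i\le n$. For $i\ge1$ put $G_i=A_{t_it_{i-1}}(y)$, $\alpha_i=\alpha(G_i)$ and $\beta_i=\beta(G_i)$. Define

$$\rho_i=\exp\Big(-\sum_{l\le i}\beta_l-\sum_{l>i}\alpha_l\Big),\qquad S=\{v:\|A_{t_i}v\|\le\rho_i\text{ for all }i\}.$$

Summing (6) over the blocks between $t_i$ and $t_j$ gives $\rho_i^2\|A_{t_jt_i}\|\le\rho_j$ for all $i,j$. Hence $\rho_i^2B\subseteq A_{t_i}S\subseteq\rho_iB$, and $c_mS$ is $n$-admissible for a constant $c_m>0$.

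We have $\rho_{i-1}/\rho_i=e^{\beta_i-\alpha_i}$. So the image under $G_i$ of a ball of radius $\rho_{i-1}/2$ is covered by $\exp(C_0+\Phi(G_i)-d\alpha_i)$ balls of radius $\rho_i/2$, where $C_0$ depends on $d$ only. Subdividing successively, we cover the ball of radius $\rho_0/2$ by at most $\prod_i\exp(C_0+\Phi(G_i)-d\alpha_i)$ translates of $A_{t_0}S$. Since $\rho_0=\exp(-\sum\alpha_i)$,

$$-\log\operatorname{vol}S_n(y)\le C_m+\sum_i\big(C_0+\Phi(G_i)\big).$$

Averaging over the offsets, we may replace the last sum by $\frac1m\sum_{k<n}\big(C_0+\Phi(A_m(F^ky))\big)$.

Let $u=\dim E^u_x$. By domination, arbitrarily narrow cones about $E^u$ are mapped strictly into one another by $A_p$. The same is then true of all nearby matrices. For $y\in B_n(x,\varepsilon)$ with $\varepsilon$ small, the planes $A_{ip}(y)E^u_x$ therefore stay as close to $E^u$ along the orbit of $x$ as we wish. Consequently,

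$$\operatorname{vol}P_n(y)\le\frac{2^d}{\|\bigwedge^uA_n(y)\|}\le\frac{Ce^{\eta n}}{|\det(A_n(x)|_{E^u_x})|}.$$

It follows that $(C_0+\Phi(A_m))/m-\log|\det(F'|_{E^u})|$ belongs to $\mathcal G$. As $m\to\infty$, its integral tends to $\int(\Phi(\lambda)-\sum\lambda_i^+)\,d\mu$. This proves (13). ∎

**Corollary.** *The factor $3$ in Theorem 5 cannot be increased.*

*Proof.* For any $L>2$, Smale's horseshoe with derivative $\pm\operatorname{diag}(L,1/L)$ on its invariant set $K$ is the map $F$ of a smooth periodic equation in the plane. By Proposition 2 we may assume that $K$ contains no flat point. Theorem 6 gives $h_c=\log2+2\log L$, while $h_{\rm top}=\log2$. Let $L\to2$. ∎

Some comments on these results are in order. First, convexity is expensive even without chaos. A stable limit cycle in the plane with exponents $0$ and $-b$ has $H=b$, so stronger contraction requires more cells.

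Second, flat points must be excluded. For $\dot x=(x_1,-x_2)$ and $K=\{0\}$, the set $T(n,\delta)$ is itself a cell, although $H=2$.

Third, $h_c=H$ is false for general smooth systems, for which Theorem 3 remains the exact description. The next example shows this.

**Example.** Let $a,b$ be smooth and bounded, with $a(s)=s^2(1-s)^2$ on $[0,1]$, $b(s)=-1$ for $s\le1/3$, and $b(s)=1$ for $s\ge2/3$. Consider

$$\dot s=a(s),\qquad\dot y=\operatorname{diag}(1,-4,b(s),-b(s))\,y,\qquad K=[0,1]\times\{0\}\subseteq\mathbb R^5 .$$

The ergodic measures sit at the two end points of $K$. Both have exponents $(1,1,0,-1,-4)$, so $\alpha=2$, $\beta=3$ and $H=13$.

The initial values $s$ that pass through $1/2$ at a time in $[n/2,n/2+1]$ fill an interval of length at least $cn^{-2}$. Take such $s$, together with $|y_1|\le c\delta e^{-n}$, $|y_2|,|y_3|\le c\delta$ and $|y_4|\le c\delta e^{-n/2}$. These states lie in $T(n,\delta)$ and have volume $e^{-3n/2+o(n)}$.

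At these states, $A_n$ multiplies $y_1$ by $e^n$ and $y_2$ by $e^{-4n}$. Its block in the variables $(s,y_3,y_4)$ is triangular, with diagonal entries of order $1$ and other entries $O(n^2)$. Hence

$$\Phi(A_n)=n\Phi(1,0,0,0,-4)+o(n)=15n+o(n).$$

Remove the flat points by Proposition 2, which leaves $F$ unchanged. Lemma 2 and Theorem 3(ii) then give $h_c^-\ge15-3/2>H$.

## 5 Application

We apply our results to the damped pendulum considered in [1], now driven by a torque $u$:

$$\dot x_1=x_2,\qquad\dot x_2=-\omega^2\sin x_1-2\gamma x_2+u(t).$$

Here $\omega,\gamma>0$, the coordinate $x_1$ is an angle, and $u$ is smooth with period $1$. Let $K$ be the annulus $|x_2|\le b$, where $2\gamma b>\omega^2+\max|u|$. Then $F(K)\subseteq\operatorname{int}K$, so the rates below apply to coverings of $K$ itself.

**Theorem 7.** *If $u$ is not identically zero, then*

$$h_c=2\gamma+\sup_{\mu\text{ ergodic}}\big(h(\mu)+2\lambda_1(\mu)\big),\qquad 2\gamma+3h_{\rm top}\le h_c\le3\sqrt{\omega^2+\gamma^2}-\gamma .$$

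*If $u$ is constant and $0<|u|<\omega^2$, then $h_{\rm top}=0$ and*

$$h_c=2\big(\gamma^2+\sqrt{\omega^4-u^2}\big)^{1/2}.$$

*Proof.* As computed in [1, Section 5], the inner product of $\nu$ with the integrand in (3) equals

$$\pm\omega^2e^{2\gamma\tau}\sin(x_1(\tau))\,\xi(\tau)^3,$$

where $\xi$ is the first component of $\varphi_\tau'(x)h$. The function $\xi$ is a nontrivial solution of $\ddot\xi+2\gamma\dot\xi+\omega^2\cos(x_1)\xi=0$, so its zeros are isolated. At a flat point, $\sin x_1(\tau)$ would therefore vanish identically, which forces $u=0$. Hence $h_c=H$ by Theorem 6(b).

Every ergodic measure has $\lambda_1+\lambda_2=-2\gamma$, so there are no sources. By (10), $\Psi=2\gamma+2\lambda_1\ge2\gamma$ unless the measure is carried by a sink. At a sink, the entropy vanishes, and both $\Psi$ and $2\gamma+2\lambda_1$ are less than $2\gamma$. The first formula follows once we know that some ergodic measure is not carried by a sink.

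Suppose there is none. The complement in $K$ of the domains of attraction of all sinks is compact, forward invariant and carries no measure, so it is empty. As $K$ is connected, a single fixed point then attracts all of $K$, and some $F^n(K)$ lies in a small disk. This is impossible, since $F$ is homotopic to the identity and $K$ contains a noncontractible circle.

Next, put $\kappa=\sqrt{\omega^2+\gamma^2}$. The function $\zeta=e^{\gamma t}\xi$ satisfies $|\ddot\zeta|\le\kappa^2|\zeta|$, so $\kappa|\zeta|+|\dot\zeta|$ grows at most like $e^{\kappa t}$. Thus $\lambda_1\le\kappa-\gamma$. Both inequalities now follow from $h(\mu)\le\lambda_1^+$.

Finally, let $u$ be constant. An ergodic measure that is not carried by an equilibrium has exponent zero in the direction of the vector field. So it has $\lambda_1=0$ and $h(\mu)=0$. One equilibrium is a sink, and the other is a saddle with $\lambda_1=-\gamma+(\gamma^2+\sqrt{\omega^4-u^2})^{1/2}$. ∎

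For the parameters $\omega=6.1$ and $\gamma=0.2$ used in [1], and a small constant torque, the growth rates of the number of cells are approximately as follows.

| Cells | Rate |
|---|---|
| Disks of the radius guaranteed for all horizons in [1] | $114$ |
| Disks of any common radius (Theorem 4(ii) at the saddle) | at least $36.2$ |
| Ellipses, or sets of arbitrary shape (Theorem 7) | $12.2$ |

For $u=0$ the equilibria are flat, and our results give only the upper bound $h_c^+\le2\kappa$.

## 6 Conclusions

In the absence of flat points, small reachable sets remain convex essentially when their width stays above the square of their diameter, and this can be read off the variational equation. From that description we have obtained the volume of the largest cell in terms of the Lyapunov exponents, and we have shown that ellipsoids are as efficient as cells of any other shape. Requiring convexity at least triples the growth rate of the number of cells.

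For smooth planar, Hamiltonian and hyperbolic systems, the rate is given by the variational formula (2). We have not determined whether that formula persists in these classes under finite smoothness, nor whether flat points are generically absent among autonomous equations.
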